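# Asymptotic Normality of Kernel Maximum Moment IV Regression via the Normal Equations

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the theorem of Zhang, Imaizumi, Schölkopf and Muandet that their kernel estimator for instrumental variable (IV) regression is asymptotically Gaussian in a reproducing kernel Hilbert space (RKHS). First, we subtract two normal equations. This expresses the error through an i.i.d. average and a product of two centered averages. Second, a variance computation disposes of the product, and the multivariate central limit theorem handles the average. Lastly, a central difference identifies the limit as a linear image of the Gaussian process in the original statement. The proof uses no empirical process theory and no differentiation with respect to the distribution. The entropy and compactness hypotheses reduce to separability and second moments.

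## 1 Introduction

When a treatment and an outcome share an unobserved cause, regressing one on the other does not recover the causal effect. An instrumental variable remedies this by supplying a conditional moment restriction, from which the effect can be estimated nonparametrically [14].

Zhang et al. [17] solve this restriction by minimizing a kernel loss, the *maximum moment restriction* (MMR) of [12]. Their main theoretical result [17, Theorem 2] states that the RKHS estimator, centered at its regularized population counterpart, has a Gaussian limit at rate $\sqrt n$.

Their proof bounds the covering numbers of a class of pairwise losses and applies the central limit theorem for U-processes [1]. It then differentiates the map from measures to minimizers by the implicit function theorem, and imports Hadamard differentiability from [6]. It ends with the functional delta method and a passage from U-processes to V-processes.

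In this paper, we show that none of these steps is needed. The loss is the squared norm of a sample mean that is affine in the unknown function, so the estimator can be analyzed like ordinary ridge regression.

We make three contributions:

(i) We prove [17, Theorem 2] from one algebraic identity and one variance computation. The only central limit theorem we quote is the one in $\mathbb R^N$.

(ii) The proof needs fewer hypotheses. It uses no entropy bound, no compactness and no strict positive definiteness. The outcome and the kernel on the treatment may be unbounded.

(iii) The same identity gives the U-statistic and parametric versions of the theorem, the latter with a corrected covariance formula.

Section 2 fixes the setting and Section 3 presents the two lemmas behind the proof. Section 4 states the results, and Section 5 credits the earlier work we build on. Proofs are in the appendix, where Sections A.1–A.3 contain the whole proof of the main theorem.

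## 2 Preliminaries

### 2.1 Instrumental Variable Regression

Let $U=(X,Y,Z)$ have law $P$. Here $X\in\mathcal X\subseteq\mathbb R^d$ is the treatment, $Y\in\mathcal Y\subseteq\mathbb R$ the outcome and $Z\in\mathcal Z\subseteq\mathbb R^{d'}$ the instrument. IV regression seeks $f$ with $\mathbb E[Y-f(X)\mid Z]=0$. Our results do not require such an $f$ to exist.

We observe i.i.d. copies $u_i=(x_i,y_i,z_i)$ of $U$. For a function $W$ of $u=(x,y,z)$, we write $PW=\mathbb E[W(U)]$ and $P_nW=n^{-1}\sum_{i=1}^n W(u_i)$. Vector-valued expectations are Bochner integrals. The symbol $\rightsquigarrow$ denotes convergence in law.

### 2.2 Maximum Moment Restriction

Let $k$ and $l$ be kernels on $\mathcal Z$ and $\mathcal X$ whose RKHSs $\mathcal H_k$ and $\mathcal H_l$ consist of measurable functions. Put $k_z=k(z,\cdot)$ and $l_x=l(x,\cdot)$. The MMR risk and its V-statistic estimate are

$$
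R_k(f)=\sup_{g\in\mathcal H_k,\ \|g\|\le1}\big(\mathbb E[(Y-f(X))g(Z)]\big)^2,
\qquad
\widehat R_V(f)=\frac1{n^2}\sum_{i,j}h_f(u_i,u_j),
$$

where $h_f(u,u')=(y-f(x))(y'-f(x'))k(z,z')$. Fix $\lambda_0>0$ and let $\lambda=\lambda_n>0$, possibly random. The target and the estimator are

$$
f_0=\operatorname*{argmin}_{f\in\mathcal H_l}\ R_k(f)+\lambda_0\|f\|^2,
\qquad
\hat f_V=\operatorname*{argmin}_{f\in\mathcal H_l}\ \widehat R_V(f)+\lambda\|f\|^2 .
$$

The target is written $f^*_{\lambda_0}$ in [17].

**Assumption 1.** The spaces $\mathcal H_k$ and $\mathcal H_l$ are separable, $k$ is bounded, $\mathbb E[Y^2]<\infty$ and $\mathbb E[l(X,X)]<\infty$.

Proposition 1 below shows that the hypotheses of [17, Theorem 2] imply this assumption. Separability makes the feature maps Borel measurable, because their coordinates in an orthonormal basis are measurable.

## 3 Our Method

### 3.1 Averages in a Hilbert Space

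All the probability theory we need is in the following classical lemma; see, e.g., [15, Section 1.8]. We include its short proof in Appendix A.1.

**Lemma 1.** Let $W$ be a measurable map into a separable Hilbert space with orthonormal basis $(e_j)$, and suppose $P\|W\|^2<\infty$. Put $S_n=\sqrt n\,(P_n-P)W$.

(a) We have $\mathbb E\|S_n\|^2\le P\|W\|^2$. In particular, $(P_n-P)W=O_P(n^{-1/2})$.

(b) Let $(\gamma_j)$ be centered and jointly Gaussian, with the same covariances as $(\langle W(U),e_j\rangle)$. Then $\xi=\sum_j\gamma_je_j$ converges almost surely, $\xi$ is a centered Gaussian vector, and $S_n\rightsquigarrow\xi$.

### 3.2 An Exact Formula for the Error

Let $k_z\otimes l_x:\mathcal H_l\to\mathcal H_k$ be the rank-one operator $f\mapsto f(x)k_z$. Its adjoint is $g\mapsto g(z)l_x$, and its Hilbert–Schmidt norm is $\|k_z\|\|l_x\|$. The Hilbert–Schmidt operators from $\mathcal H_l$ to $\mathcal H_k$ form a separable Hilbert space, whose norm dominates the operator norm. Define

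$$
\begin{aligned}
T&=P[k_z\otimes l_x], & m(f)&=P[(y-f(x))k_z], & A&=T^*T+\lambda_0I,\\
\widehat T&=P_n[k_z\otimes l_x], & \widehat m(f)&=P_n[(y-f(x))k_z], & \widehat A&=\widehat T^*\widehat T+\lambda I .
\end{aligned}
$$

Since $|f(x)|\le\|f\|\,l(x,x)^{1/2}$, these integrands are square integrable under Assumption 1. The self-adjoint operators $A\succeq\lambda_0I$ and $\widehat A\succeq\lambda I$ have inverses of norm at most $1/\lambda_0$ and $1/\lambda$. By definition,

$$
m(f+v)=m(f)-Tv,\qquad \widehat m(f+v)=\widehat m(f)-\widehat Tv. \tag{1}
$$

**Lemma 2.** Under Assumption 1, the minimizers $f_0$ and $\hat f_V$ exist and are unique. Put $r=m(f_0)$, $\hat r=\widehat m(f_0)$ and

$$
\psi(u)=r(z)\,l_x+(y-f_0(x))\,T^*k_z\ \in\mathcal H_l. \tag{2}
$$

Then $P\|\psi\|^2<\infty$, and

$$
\widehat A\,(\hat f_V-f_0)=(P_n-P)\psi+(\widehat T-T)^*(\hat r-r)-(\lambda-\lambda_0)f_0. \tag{3}
$$

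On the right of (3), the pairwise nature of the loss survives only in the middle term. That term is a product of two centered averages, so it has order $1/n$ by Lemma 1(a). This is why no theory of U-statistics is required.

## 4 Theoretical Result: Asymptotic Normality

### 4.1 Infinite-Dimensional Case

As in [17], let $P^1h_f(u)=\mathbb E[h_f(u,U)]$; no symmetrization is needed because $h_f$ is symmetric. Let $\mathbb G$ be a centered Gaussian process indexed by $\mathcal H_l$ with

$$
\operatorname{Cov}\big(\mathbb G(f),\mathbb G(f')\big)=\operatorname{Cov}\big(P^1h_f(U),P^1h_{f'}(U)\big). \tag{4}
$$

This is the process $\mathbb G_P^*$ of [17]. Fix an orthonormal basis $(e_j)$ of $\mathcal H_l$. For a function $G:\mathcal H_l\to\mathbb R$, set

$$
DG=\sum_j\frac{G(f_0-e_j)-G(f_0+e_j)}2\,e_j .
$$

Thus $D$ is a linear map into $\mathcal H_l$, defined on the vector space of those $G$ whose coefficients are square summable.

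**Theorem 1 (Asymptotic normality of $\hat f_V$).** Suppose that Assumption 1 holds and that $\sqrt n(\lambda-\lambda_0)\to0$ in probability. Then $D\mathbb G$ is almost surely defined, and

$$
\sqrt n\,(\hat f_V-f_0)=A^{-1}\sqrt n\,(P_n-P)\psi+o_P(1)\ \rightsquigarrow\ A^{-1}D\mathbb G\quad\text{in }\mathcal H_l .
$$

The limit is a centered Gaussian vector with covariance operator $A^{-1}CA^{-1}$, where $C$ is the covariance operator of $\psi(U)$.

To compare hypotheses, recall that [17, Theorem 2] assumes the following:

- $k$ is bounded, continuous and integrally strictly positive definite.
- $l$ is bounded, and $\mathcal X,\mathcal Y,\mathcal Z$ are compact.
- $\lambda-\lambda_0=o(n^{-1/2})$.
- The supremum-norm covering numbers satisfy $\log\mathcal N(\varepsilon)\le C_H\varepsilon^{-s}$ for some $s\in(0,2)$ and all $\varepsilon\in(0,1)$.

The last condition is written there for the whole of $\mathcal H_l$. A nonzero vector space has infinite covering numbers, so we give the condition its usual, weaker meaning, for the unit ball.

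**Proposition 1.** These hypotheses imply those of Theorem 1. Hence [17, Theorem 2] holds, with the linear operator $\nabla S_{P^2,\lambda_0}=A^{-1}D$.

**Remark 1 (On the operator).** The statement in [17] gives $\mathcal H_l$ as the domain of $\nabla S_{P^2,\lambda_0}$. However, $\mathbb G$ is indexed by $\mathcal H_l$ rather than valued in it, and the appendix of [17] lets the operator act on sample paths. Theorem 1 covers both readings: $A^{-1}D$ acts on the path $\mathbb G$, and the bounded operator $A^{-1}:\mathcal H_l\to\mathcal H_l$ acts on the Gaussian vector $D\mathbb G$. Explicitly,

$$
Af=\lambda_0f+\mathbb E[k(Z,Z')f(X')\,l_X],
$$

where primes denote an independent copy. The Hessian displayed in the appendix of [17] pairs $f(X)$ with $l_X$ instead, and should be replaced by $2A$.

### 4.2 U-Statistic and Finite-Dimensional Cases

The other normality results of [17] follow with little extra work. They are not used in the proof of Theorem 1. Let $\widehat R_U(f)=\frac1{n(n-1)}\sum_{i\ne j}h_f(u_i,u_j)$.

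**Proposition 2 (Asymptotic normality of $\hat f_U$).** Under the hypotheses of Theorem 1, with probability tending to one, $\widehat R_U(f)+\lambda\|f\|^2$ has a unique minimizer $\hat f_U\in\mathcal H_l$. Moreover $\|\hat f_U-\hat f_V\|=O_P(1/n)$, so Theorem 1 also holds for $\hat f_U$.

Next, consider a family $\{f_\theta\}$ indexed by a compact set $\Theta\subset\mathbb R^p$. Write $h_\theta=h_{f_\theta}$, and let $\hat\theta_V$ be a measurable minimizer of $\widehat R_V(f_\theta)+\lambda\Omega(\theta)$.

**Proposition 3 (Asymptotic normality of $\hat\theta_V$).** Suppose that:

- $k$ is bounded and continuous, and $\sqrt n\lambda\to0$ in probability.
- $f_\theta(x)$ and $\Omega(\theta)$ are twice continuously differentiable in $\theta$.
- $\mathbb E[Y^2]<\infty$ and $\mathbb E[\sup_\theta\|\nabla_\theta^jf_\theta(X)\|^2]<\infty$ for $j=0,1,2$.
- $R_k(f_\theta)$ has a unique minimizer $\theta^*$, which is interior to $\Theta$, and $H=\mathbb E[\nabla^2_\theta h_{\theta^*}(U,U')]$ is nonsingular.

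Then, with $q(u)=\mathbb E[\nabla_\theta h_{\theta^*}(u,U)]$,

$$
\sqrt n\,(\hat\theta_V-\theta^*)\rightsquigarrow N\big(0,\ 4H^{-1}P[qq^\top]H^{-1}\big).
$$

**Remark 2 (On the covariance).** This is [17, Theorem 1] with its covariance corrected. The printed formula has $\operatorname{diag}(\mathbb E_U[\mathbb E^2_{U'}[h_{\theta^*}(U,U')]])$ in place of $P[qq^\top]$. That expression vanishes in every correctly specified model, so it cannot be the intended one. The missing gradient does appear in the auxiliary lemmas of [17].

## 5 Related Work

The expression of the MMR risk as a squared RKHS norm is due to Muandet et al. [12]. Mastouri et al. [11, Appendix C.4.2] write an MMR estimator as a Tikhonov solution with the operators $T$ and $\widehat T$, and use this form to obtain convergence rates. Section 3.2 starts from their formulation. Subtracting regularized normal equations and applying a Hilbert space central limit theorem is also an established method for linear inverse problems in econometrics [2, 3, 4]. We claim none of these ideas. Our contribution is to show that they suffice for [17, Theorem 2], including the identification of the limit with the process $\mathbb G$. We know of no earlier proof of that theorem other than the original.

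For losses that involve one observation at a time, Hable [6] proved asymptotic normality of regularized kernel methods by the functional delta method. Vayness and Sangnier [16, Theorem 2.1] recently obtained such a result without empirical processes, under fourth-moment conditions. They combine the parametric argument with finite-dimensional approximation, the device that also underlies Lemma 1. Their work is the closest to ours in spirit and covers non-quadratic losses, but it does not cover pairwise risks. Carrying the parametric argument over to a pairwise risk would call for consistency, control of a Taylor remainder, and a Hájek projection of the score. Identity (3) needs neither of the first two, and it reduces the third to expanding a product.

In finite dimensions, normality of estimators of this type is also treated by Lavergne and Patilea [7] and by Li, Lu and Song [9]. Proposition 3 follows the standard scheme of [13], and we include it only for completeness. For inference that accounts for regularization bias, Girard and Lapenta [5] study a scalar functional of a related one-step estimator, and Lob et al. [10] give uniform inference for kernel IV regression. Both rely on smoothness assumptions that play no role here.

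## 6 Conclusion and Discussion

With a positive limiting penalty, asymptotic normality of the kernel MMR estimator follows from its normal equations and second moments. The size of $\mathcal H_l$ enters only through separability and $\mathbb E[l(X,X)]$.

As in [17], the limit is centered at the regularized target $f_0$. Centering at the structural function would require $\lambda\to0$ and control of the bias, which we do not address.

## Appendix A Detailed Proofs

### A.1 Proof of Lemma 1

Let $\sigma_j^2=\operatorname{Var}\langle W(U),e_j\rangle$. By independence, $\mathbb E\langle S_n,e_j\rangle^2=\sigma_j^2$. By Parseval's identity, $\sum_j\sigma_j^2\le P\|W\|^2$. This proves (a).

Since $\mathbb E\sum_j\gamma_j^2=\sum_j\sigma_j^2<\infty$, the series $\xi$ converges almost surely and in $L^2$. Each $\langle\xi,v\rangle$ is an $L^2$ limit of centered Gaussian variables, so it is centered Gaussian.

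Let $\Pi_N$ be the orthogonal projection onto the span of $e_1,\dots,e_N$. For a bounded $1$-Lipschitz function $F$,

$$
|\mathbb EF(S_n)-\mathbb EF(\xi)|\le|\mathbb EF(\Pi_NS_n)-\mathbb EF(\Pi_N\xi)|+2\Big(\sum_{j>N}\sigma_j^2\Big)^{1/2}.
$$

The first term tends to zero as $n\to\infty$, by the central limit theorem in $\mathbb R^N$. The second tends to zero as $N\to\infty$. Bounded Lipschitz functions determine convergence in law, so (b) follows. ∎

### A.2 Proof of Lemma 2

The reproducing property gives

$$
R_k(f)=\sup_{\|g\|\le1}\langle g,m(f)\rangle^2=\|m(f)\|^2,\qquad \widehat R_V(f)=\|\widehat m(f)\|^2 .
$$

By (1), the two regularized risks are therefore quadratic polynomials in $f$, with leading terms $\langle f,Af\rangle$ and $\langle f,\widehat Af\rangle$. Completing the square shows that their unique minimizers are $f_0=A^{-1}T^*m(0)$ and $\hat f_V=\widehat A^{-1}\widehat T^*\widehat m(0)$. Equivalently,

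$$
T^*r=\lambda_0f_0,\qquad \widehat T^*\widehat m(\hat f_V)=\lambda\hat f_V .
$$

Insert $\widehat m(\hat f_V)=\hat r-\widehat T(\hat f_V-f_0)$ into the second equation and subtract the first. This gives

$$
\widehat A(\hat f_V-f_0)=\widehat T^*\hat r-T^*r-(\lambda-\lambda_0)f_0 .
$$

Expanding the product,

$$
\widehat T^*\hat r-T^*r=\underbrace{(\widehat T-T)^*r+T^*(\hat r-r)}_{=\,(P_n-P)\psi}+(\widehat T-T)^*(\hat r-r), \tag{5}
$$

which proves (3). Finally, $r(z)$ and $\|T^*k_z\|$ are bounded because $k$ is, so $P\|\psi\|^2<\infty$. ∎

### A.3 Proof of Theorem 1

**Linearization.** By Lemma 1(a), the centered averages $\widehat T-T$, $\hat r-r$ and $(P_n-P)\psi$ are all $O_P(n^{-1/2})$. Hence the right side of (3) equals $(P_n-P)\psi+o_P(n^{-1/2})$. Also, in operator norm,

$$
\|\widehat A^{-1}-A^{-1}\|=\|\widehat A^{-1}(A-\widehat A)A^{-1}\|\le\frac{\|A-\widehat A\|}{\lambda\lambda_0}=o_P(1).
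$$

Applying $\sqrt n\,\widehat A^{-1}$ to (3) yields

$$
\sqrt n\,(\hat f_V-f_0)=A^{-1}\sqrt n\,(P_n-P)\psi+o_P(1).
$$

**The limit.** We have $P^1h_f(u)=(y-f(x))\,m(f)(z)$. By (1), for $v\in\mathcal H_l$,

$$
P^1h_{f_0\mp v}(u)=\big(y-f_0(x)\pm v(x)\big)\big(r(z)\pm(Tv)(z)\big).
$$

Therefore

$$
\tfrac12\big(P^1h_{f_0-v}(u)-P^1h_{f_0+v}(u)\big)=r(z)v(x)+(y-f_0(x))(Tv)(z)=\langle\psi(u),v\rangle .
$$

By (4), the centered Gaussian variables $\gamma_j=\frac12\big(\mathbb G(f_0-e_j)-\mathbb G(f_0+e_j)\big)$ thus have the same covariances as the $\langle\psi(U),e_j\rangle$. Lemma 1(b) shows that $D\mathbb G=\sum_j\gamma_je_j$ is almost surely defined, that it is centered Gaussian with covariance $C$, and that $\sqrt n(P_n-P)\psi\rightsquigarrow D\mathbb G$. Since $A^{-1}$ is bounded and self-adjoint, Slutsky's lemma completes the proof. ∎

### A.4 Proof of Proposition 1

The moment conditions hold because $Y$ and $l$ are bounded, so only separability needs checking.

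Continuity of $k$ makes $z\mapsto k_z$ continuous on the separable set $\mathcal Z$. The span of its image is dense in $\mathcal H_k$, so $\mathcal H_k$ is separable.

Suppose that $\mathcal H_l$ had an uncountable orthonormal basis. Its elements are nonzero functions, so for some $\delta>0$ there would be distinct basis elements $e_1,e_2,\dots$ with $\|e_j\|_\infty>\delta$. Bessel's inequality gives $e_j(x)=\langle e_j,l_x\rangle\to0$ for every $x$. The unit ball has finite covering numbers, so some subsequence is uniformly Cauchy. It then tends uniformly to zero, a contradiction. ∎

### A.5 Proof of Proposition 2

Separating the diagonal terms gives

$$
(n-1)(\widehat R_U-\widehat R_V)(f)=\widehat R_V(f)-P_n[k(z,z)(y-f(x))^2].
$$

Hence $(\widehat R_U-\widehat R_V)(f_0+v)=\text{const}-2\langle b_n,v\rangle+\langle v,B_nv\rangle$, where

$$
\begin{aligned}
(n-1)\,b_n&=\widehat T^*\hat r-P_n[k(z,z)(y-f_0(x))\,l_x],\\
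(n-1)\,B_nv&=\widehat T^*\widehat Tv-P_n[k(z,z)\,v(x)\,l_x].
\end{aligned}
$$

Both $|Y-f_0(X)|\,\|l_X\|$ and $\|l_X\|^2$ are integrable, so Markov's inequality gives $\|b_n\|+\|B_n\|=O_P(1/n)$. Thus $\widehat A+B_n\succeq\frac{\lambda_0}2I$ with probability tending to one. On that event the minimizer $\hat f_U$ exists, is unique, and satisfies

$$
(\widehat A+B_n)(\hat f_U-f_0)=\widehat A(\hat f_V-f_0)+b_n .
$$

Consequently,

$$
\hat f_U-\hat f_V=(\widehat A+B_n)^{-1}\big(b_n-B_n(\hat f_V-f_0)\big)=O_P(1/n).\qquad∎
$$

### A.6 Proof of Proposition 3

We use the strong law of large numbers in a separable Banach space: averages of i.i.d. elements with integrable norm converge almost surely, in norm, to their mean [8, Corollary 7.10].

Apply it, in the supremum norm, to the continuous $\mathcal H_k$-valued function $\theta\mapsto(Y-f_\theta(X))k_Z$ on $\Theta$. Apply it also to the first and second partial derivatives of this function on a closed ball around $\theta^*$ in the interior of $\Theta$. Dominated convergence lets these derivatives pass through $P$.

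Since $\widehat R_V=\|\widehat m\|^2$ and $R_k=\|m\|^2$, the regularized empirical risk converges in probability to $R_k(f_\theta)$, uniformly on $\Theta$. Its Hessian converges in probability, uniformly on the ball, to a continuous function equal to $H$ at $\theta^*$. Compactness, continuity and uniqueness of the minimizer give $\hat\theta_V\to\theta^*$ in probability.

Define $T,\widehat T,r,\hat r,\psi$ as in Section 3.2, with $f_{\theta^*}$ in place of $f_0$ and $\nabla_\theta f_{\theta^*}(x)\in\mathbb R^p$ in place of $l_x$. The population and empirical risks have gradients $-2T^*r$ and $-2\widehat T^*\hat r$ at $\theta^*$. Hence $T^*r=0$ and $P\psi=2T^*r=0$. The product rule gives $\psi=-q$.

Integrate the Hessian along the segment from $\theta^*$ to $\hat\theta_V$. With probability tending to one, the first-order condition reads

$$
(H+o_P(1))(\hat\theta_V-\theta^*)=2\widehat T^*\hat r-\lambda\nabla\Omega(\theta^*)=2P_n\psi+o_P(n^{-1/2}),
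$$

where the last step uses (5) and Lemma 1(a). The central limit theorem in $\mathbb R^p$ finishes the proof. ∎
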